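# Phase Retrieval via Virtual Sensors: Stable Recovery of Every Signal from 2n Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni, Yue, Cheung and So used sensor network localization to recover a signal in $\mathbb C^n$ with $s$ non-zero entries from $n+2s-2\le 3n-2$ intensity measurements, under a non-collinearity assumption. We give a deterministic two-stage algorithm that recovers every signal from at most $n+s\le 2n$ measurements in linear time. We also prove that no deterministic procedure, however adaptive, succeeds with $2n-1$. With an additional sorting step, the algorithm amplifies adversarial noise only polynomially in $n$. With $(2+\epsilon)n$ measurements, its entrywise amplification is independent of $n$. Finally, if a bound $s\ge2$ on the sparsity is known, then $2s$ adaptive measurements are necessary, and they suffice for polynomial-time recovery of every signal.

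## 1 Introduction

### 1.1 Phase Retrieval Problem

Let $n\ge2$. In phase retrieval, an unknown $x\in\mathbb C^n$ is observed through the intensities
$$|\langle x,\phi_m\rangle|^2,\qquad m=1,\dots,M.$$
They can determine $x$ only up to the equivalence $x\sim e^{i\varphi}x$, and recovery is always meant in this sense. As in [13], we may design the vectors $\phi_m$. They are applied in *stages*, and those of one stage may depend on the outcomes of earlier stages.

It is convenient to work with square roots of intensities. At *noise level* $\eta\ge0$, a measurement with vector $\phi$ returns an arbitrary number $t\ge0$ such that
$$\bigl|\,t-|\langle x,\phi\rangle|\,\bigr|\le\eta\|\phi\|_2. \tag{1}$$
Thus nothing is gained by rescaling $\phi$. The value of $\eta$ is not given to the algorithm.

### 1.2 Related Work

Ni, Yue, Cheung and So [13] view the entries of $x$ as sensors in the plane and localize them against three anchors. Their main result [13, Theorem 3] recovers a signal with $s$ non-zero entries from $n+2s-2$ measurements in linear time, provided that the first two such entries are not collinear with the origin. In quantum tomography, Wang and Shang [18] obtained the same count without this proviso, and $3n-2$ appears for generic signals in [5]. Zambrano et al. [21] organize the reconstruction along a binary tree, again with at least $2n-2$ measurements after the first $n$. To our knowledge, $3n-2$ was the best bound for efficient recovery of every signal. The adaptive bound $2n-1$ of [17] concerns general Hermitian observables, which need not be intensities.

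For a single stage, $4n-4$ generic vectors determine every signal [3], and $4n-O(\log n)$ are necessary [10]. Almost every signal is determined by $2n$ suitable vectors [2, 4], and Xu [20] recently proved that $2n-1$ never suffice for this. Finkelstein's ensemble [4] narrows the signal down to $2^{n-1}$ candidates and separates them by one last measurement. Sun et al. [16] observed that such a separating measurement can be chosen adaptively. Together, these two ideas already identify every signal from $2n$ measurements, but by an exponential search. They are also exponentially sensitive to noise, since one number must distinguish all the candidates.

For $s$-sparse signals, $4s-2$ generic vectors give uniqueness [19]. Lattice reduction has been used to recover real signals from $n+1$ Gaussian measurements [1, 15], and signals with entries in a known discrete set from still fewer [7].

### 1.3 Our Approach and Main Contributions

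Two anchors locate a sensor up to a reflection. If the anchors are far from the origin compared with the sensor, the reflection can be excluded without a third measurement. This is the dominant-reference principle of holography; see [11] for a use in phase retrieval. We apply it recursively. Each entry of $x$ supplies two anchors for a *virtual sensor*, which is a linear combination of other entries. The virtual sensors form a binary tree, and only the leaves are measured. The balanced recursion was suggested by Gromov's embeddings of tori as hypersurfaces with polynomially bounded curvature [8].

We prove three results.

1. Two stages and at most $n+s\le2n$ measurements recover every signal, with $s$ unknown, in linear time. In time $O(n\log n)$, the entrywise error under noise is $O(n^5\eta)$. With $(2+\epsilon)n$ measurements, where $0<\epsilon\le1$, it is $O(\epsilon^{-5}\eta)$ (Theorem 1).
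2. The count $2n$ is optimal for any number of stages. For each $s\ge2$, the count $n+s$ is optimal among procedures that begin, as in [13], by measuring every $|x_j|$ (Theorem 2).
3. If a sparsity bound $s\ge2$ is known, three stages and $2s$ measurements recover every signal in polynomial time, which is again the optimal count. One stage suffices for almost every signal (Theorem 3).

### 1.4 Organization

Section 2 develops the localization tools. Section 3 contains the two-stage algorithm and the lower bounds. Section 4 treats known sparsity, and Section 5 concludes.

We write $\omega=e^{i\pi/4}$ and $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=1$. Running times count real arithmetic operations, square roots and comparisons. No unit-cost rounding is used.

## 2 Sensor Network Localization

### 2.1 Localization with Two Anchors

Place anchors at $-\omega$ and $-\bar\omega$. Let $0<\theta\le1/7$ and $P,Q\in I_\theta=[1-\theta,1+\theta]$. Since $|P-Q|<\sqrt2<P+Q$, the circles of radii $P$ and $Q$ about these anchors cross in two points. Exactly one of them has real part greater than $-1/\sqrt2$, namely
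$$G(P,Q)=\sqrt{P^2-\bigl(\beta+\tfrac1{\sqrt2}\bigr)^2}-\tfrac1{\sqrt2}+i\beta,\qquad \beta=\frac{P^2-Q^2}{2\sqrt2}.$$
For arbitrary real $P,Q$, define $G_\theta(P,Q)$ by moving each argument to the nearest point of $I_\theta$ and then applying $G$.

**Lemma 1 (Two Anchors).** *If $|\zeta|\le\theta$, then for all real $P,Q$,*
$$|G_\theta(P,Q)-\zeta|\le(1+2\theta)\sqrt{(P-|\zeta+\omega|)^2+(Q-|\zeta+\bar\omega|)^2}.$$

*Proof.* The pair $(|\zeta+\omega|,|\zeta+\bar\omega|)$ lies in $I_\theta^2$, and $G$ maps it to $\zeta$. Projection onto the convex set $I_\theta^2$ does not increase distances. It therefore suffices to show that $\|DG\|\le1+2\theta$ on this set.

The map $G$ inverts the map that sends a point to its two distances from the anchors. The Jacobian of the latter has unit rows, and by the law of cosines their inner product is
$$\gamma=\frac{P^2+Q^2-2}{2PQ}.$$
Hence $\|DG\|=(1-|\gamma|)^{-1/2}$. We have $\partial_P\gamma=(P^2-Q^2+2)/(2P^2Q)>0$, and likewise for $Q$. So $1-(1-\theta)^{-2}\le\gamma\le1-(1+\theta)^{-2}$, where the lower bound has the larger modulus. This gives
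$$\|DG\|\le\bigl(2-(1-\theta)^{-2}\bigr)^{-1/2}.$$
The right side is convex in $\theta$. It equals $1$ at $\theta=0$ and $6/\sqrt{23}<9/7$ at $\theta=1/7$, so it is at most $1+2\theta$. ∎

### 2.2 Virtual Sensors and Phase Retrieval

Let $J$ be a set of $\sigma\ge2$ indices whose magnitudes $r_j=|x_j|$ are known and positive. We wish to find the phases $z_j=x_j/r_j$ up to a common factor.

**Definition 1 (Bilateration Tree).** A *bilateration tree* on $J$ is a rooted tree whose non-leaf vertices are the elements of $J$, together with weights $h_v>0$ for $v\in J$, such that:

- the root $o$ has one child $o^+$, and every other $v\in J$ has two children $v^+,v^-$;
- $h_v\ge8h_u$ whenever $v\in J$ is a child of $u$.

There are $2\sigma-1$ non-root vertices, of which $\sigma-1$ lie in $J$. So the tree has exactly $\sigma$ leaves. We attach a virtual sensor to every vertex by
$$A_o=0,\qquad A_{v^\pm}=A_v+\omega^{\pm1}h_vz_v. \tag{2}$$
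Each $A_v$ is a linear form in $x$ with known coefficients $\omega^{\pm1}h_u/r_u$, so $|A_v|$ can be measured.

If $u$ is the parent of $v$, the geometric growth of the weights gives
$$\tfrac67h_u\le|A_v|\le\tfrac87h_u. \tag{3}$$
For $v\in J$, let $\zeta_v=A_v/(h_vz_v)$. If $v\ne o$ has parent $u$, put $\theta_v=8h_u/(7h_v)$. Then
$$|\zeta_v|\le\theta_v\le\tfrac17,\qquad |A_{v^\pm}|=h_v\,|\zeta_v+\omega^{\pm1}|. \tag{4}$$

Suppose that we have an estimate $t_\ell$ of $|A_\ell|$ for every leaf $\ell$. Working from the leaves toward the root, compute
$$\hat\zeta_v=G_{\theta_v}\!\left(\frac{t_{v^+}}{h_v},\frac{t_{v^-}}{h_v}\right),\qquad t_v=h_v|\hat\zeta_v|\qquad(v\in J\setminus\{o\}), \tag{5}$$
and set $\hat\zeta_o=0$. Next, choose $a\in J$ and set $\hat z_a=1$. Define the other phases by imposing
$$\frac{\hat z_v}{\hat z_u}=\frac{\operatorname{sgn}(\hat\zeta_u+\omega^{\pm1})}{\operatorname{sgn}\hat\zeta_v}\qquad\text{whenever }v=u^\pm\in J. \tag{6}$$
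These two passes take $O(\sigma)$ operations.

**Lemma 2 (Localization along a Tree).** *Let $\Delta$ be the Euclidean norm of the vector of leaf errors $t_\ell-|A_\ell|$. Let $K$ be the maximum, over root-to-leaf paths, of the product of $1+2\theta_v$ over the vertices $v\in J\setminus\{o\}$ on the path. If $v\in J$ has parent $u$, then*
$$\left|\frac{\hat z_v}{\hat z_u}-\frac{z_v}{z_u}\right|\le\frac{14K\Delta}{3h_u}.$$
*In particular, $\sigma$ exact measurements determine the phases on $J$ up to a common factor.*

*Proof.* Put $E_\ell=\bigl|t_\ell-|A_\ell|\bigr|$ for leaves and $E_v=h_v|\hat\zeta_v-\zeta_v|$ for $v\in J$. Then $E_o=0$, and $\bigl|t_v-|A_v|\bigr|\le E_v$ at every other vertex. By (4) and Lemma 1,
$$E_v^2\le(1+2\theta_v)^2\,(E_{v^+}^2+E_{v^-}^2)\qquad(v\in J\setminus\{o\}).$$
Expanding this inequality down to the leaves gives $E_v\le K\Delta$.

Now let $v=u^\pm\in J$, and put
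$$p=h_u(\zeta_u+\omega^{\pm1})=A_v/z_u,\qquad q=h_v\zeta_v=A_v/z_v.$$
By (3), $|p|=|q|\ge6h_u/7$, so $z_v/z_u=\operatorname{sgn}p/\operatorname{sgn}q$. Formula (6) is the same expression with $p,q$ replaced by estimates $\hat p,\hat q$ whose errors are $E_u,E_v$. Moreover,
$$|p|\,|\operatorname{sgn}\hat p-\operatorname{sgn}p|\le\bigl||p|-|\hat p|\bigr|+|\hat p-p|\le2E_u,$$
and similarly for $q$. The error in the ratio is thus at most $2(E_u+E_v)\cdot7/(6h_u)\le14K\Delta/(3h_u)$. ∎

## 3 A Tree-Based Approach to Phase Retrieval

### 3.1 Complex Phase Retrieval

Without noise, any bilateration tree will do. With noise, the relative phase of two large entries should not be passed through a much smaller entry. We therefore group the entries by magnitude. Given $a\in J$ with $r_a=\max_{j\in J}r_j$, build the tree $T(J,a)$ as follows.

1. Choose $o\in J\setminus\{a\}$ with $r_o$ minimal, and set $h_o=r_o/8$.
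2. Sort $J\setminus\{o\}$ by decreasing magnitude, with $a$ first. Repeatedly remove the first remaining index $g$, called a *leader*, together with its *followers*: all other remaining $j$ with $r_j>r_g/(8\sigma)$.
3. List the leaders in reverse order of removal as $g_1,\dots,g_m=a$. Set $h_{g_k}=r_{g_k}$, $o^+=g_1$, and $g_k^+=g_{k+1}$ for $k<m$.
4. Arrange the followers of each leader $g$ in a binary tree of minimal depth, whose root is $g^-$. A follower at distance $d$ from $g$ receives weight $8^dr_g$.
5. Fill all unoccupied child positions with leaves.

The algorithm has an integer parameter $b\ge1$, which trades measurements against sensitivity to noise.

> **Algorithm 1: Two-Stage Phase Retrieval with Virtual Sensors**
>
> **Stage 1: Building the Trees**
>
> 1. Measure $|x_j|$ for $j=1,\dots,n$, and call the outcomes $r_j$. Let $S=\{j:r_j>0\}$ and $s=|S|$. If $s\le1$, return $\hat x=r$.
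> 2. Choose $a$ with $r_a$ maximal. Split $S\setminus\{a\}$ into $\lceil(s-1)/b\rceil$ non-empty blocks of size at most $b$.
> 3. For each block, let $J$ be the block together with $a$, and build $T(J,a)$.
>
> **Stage 2: Localizing the Virtual Sensors**
>
> 4. Measure $|A_\ell|$ at every leaf of every tree.
> 5. Apply (5) and (6) to each tree, with $\hat z_a=1$. Return $\hat x_j=r_j\hat z_j$ for $j\in S$, and $\hat x_j=0$ otherwise.

The measurement vectors of Stage 2 are specified by the weighted trees through (2). The running times below cover the construction of these trees and the reconstruction.

**Theorem 1 (Unique and Stable Recovery).** *For every $x\in\mathbb C^n$ and all outcomes satisfying (1), the output of Algorithm 1 obeys*
$$\min_{\varphi\in\mathbb R}\|\hat x-e^{i\varphi}x\|_\infty\le2\cdot10^4\,(b+1)^5\,\eta.$$
*The algorithm takes $O(n\log(b+1))$ operations. It uses $n$ measurements if $s\le1$, and otherwise*
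$$n+s-1+\left\lceil\frac{s-1}{b}\right\rceil.$$
*For $b=n-1$, this is $n+s\le2n$. If $\eta=0$, then $s$ is the sparsity of $x$ and recovery is exact. In that case, a simpler choice of trees gives the same result in $O(n)$ operations.*

We deduce the theorem from the next two lemmas.

**Lemma 3 (Stage 1 Correctness).** *The tree $T(J,a)$ is a bilateration tree with the following properties.*

*(i) The coefficient vector of each form $A_\ell$ has $\ell_1$-norm at most $75\sigma^4$.*

*(ii) $K\le3\sqrt\sigma$.*

*(iii) For each $j\in J$, we have $r_j\sum 1/h_u\le64/7$. Here the sum runs over the edges of the path from $j$ to $a$, and $u$ denotes the parent in each edge.*

*Proof.* We have $h_{g_1}\ge r_o=8h_o$. Since $g_k$ is not a follower of $g_{k+1}$, we also have $h_{g_{k+1}}\ge8\sigma h_{g_k}$. Each follower has eight times the weight of its parent. So Definition 1 holds.

A root-to-leaf path meets the followers of at most one leader. Their distances $d$ from that leader are distinct and at most $1+\log_2\sigma$.

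(i) The coefficient of $x_u$ has modulus $h_u/r_u$. This is at most $1$ for the root and the leaders. For a follower it is at most $8\sigma\cdot8^d$, where $8^d\le8\sigma^3$. The total is at most $\sigma+\frac87\cdot64\sigma^4\le75\sigma^4$.

(ii) For $k\ge2$, we have $\theta_{g_k}\le1/(7\sigma)$. A path contains at most $2+\log_2\sigma$ other vertices of $J\setminus\{o\}$, and each has $\theta_v\le1/7$. Since $e^{2/7}<3/2$ and $9/7<\sqrt2$,
$$K\le e^{2/7}(9/7)^{2+\log_2\sigma}\le3\sqrt\sigma.$$

(iii) Along a path descending from a vertex $g$, the sum of $1/h_u$ is at most $8/(7h_g)$. If $j$ is the root or a leader, the path to $a$ descends from $j$, and $r_j\le8h_j$. This gives the bound $64/7$. If $j$ is a follower of $g$, the path consists of at most two paths descending from $g$, and $r_j\le h_g$. This gives the bound $16/7$. ∎

**Lemma 4 (Stage 2 Correctness).** *Rotate $x$ so that $x_a\ge0$. For every set $J$ in Step 3 of Algorithm 1, with $\sigma=|J|$, and every $j\in J$,*
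$$|\hat x_j-x_j|\le(19200\,\sigma^5+1)\,\eta.$$

*Proof.* Define $x'_j=r_j\operatorname{sgn}x_j$. Then $\|x'-x\|_\infty\le\eta$, and the outcomes of Stage 1 are the exact magnitudes of $x'$. We apply Section 2.2 to $x'$, for which $z_a=1$.

Let $\phi$ be the measurement vector at a leaf $\ell$. By (1) and Lemma 3(i),
$$\bigl|\,t_\ell-|\langle x',\phi\rangle|\,\bigr|\le\eta\|\phi\|_2+\eta\|\phi\|_1\le150\sigma^4\eta.$$
Hence $\Delta\le150\sigma^{9/2}\eta$.

Both $z_j$ and $\hat z_j$ are products of edge ratios, or their conjugates, along the path from $a$ to $j$. All factors have modulus one, so the error of the product is at most the sum of the errors of the factors. Lemmas 2 and 3 now give
$$|\hat x_j-x'_j|=r_j|\hat z_j-z_j|\le\frac{14}{3}\cdot\frac{64}{7}\,K\Delta\le128\sqrt\sigma\,\Delta\le19200\,\sigma^5\eta.$$
Adding $|x'_j-x_j|\le\eta$ proves the claim. ∎

*Proof of Theorem 1.* If $r_j=0$, then $|\hat x_j-x_j|=|x_j|\le\eta$. If $s\le1$, a global rotation brings the error in the remaining entry, if there is one, to at most $\eta$ as well. If $s\ge2$, Lemma 4 applies to all blocks with the same rotation and with $\sigma\le b+1$. This proves the error bound.

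A block of size $k$ gives a tree with $k+1$ leaves, which proves the count. The block is processed in $O(k\log(k+1))$ operations, and only the sorting is superlinear.

If $\eta=0$, replace $T(J,a)$ by any bilateration tree of minimal depth, with $h_v=8^{\operatorname{depth}(v)}$. No sorting is needed, and Lemma 2 with $\Delta=0$ gives exact recovery. ∎

### 3.2 Optimality

A *procedure* below is any deterministic rule that selects each measurement vector from the previous noiseless outcomes. No continuity or computability is assumed.

**Theorem 2 (Lower Bounds).** *Let $S$ be a set of $s\ge2$ indices.*

*(i) A procedure that recovers every signal supported in $S$ uses at least $2s$ measurements on one of them.*

*(ii) Fix magnitudes $r_j$ that are positive exactly on $S$. A procedure that is given these magnitudes and recovers every signal having them uses at least $s$ further measurements on one such signal.*

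*Proof.* Restrict all measurement vectors to $S$, and discard those that vanish. Each intensity is then a smooth function on the connected $(2s-1)$-dimensional manifold $X=(\mathbb C^S\setminus\{0\})/\!\sim$.

Call $Y\subseteq X$ a *piece* if it is a non-empty connected submanifold without boundary that is closed in $X$. For a piece $Y$ and a smooth function $f$, there is a piece $Y'\subseteq Y$ of dimension at least $\dim Y-1$ on which $f$ is constant. Indeed, if $f$ is constant on $Y$, take $Y'=Y$. Otherwise $f(Y)$ is a non-degenerate interval. By Sard's theorem its interior contains a regular value of $f|_Y$, and we take a component of that level set.

(i) Suppose that $2s-1$ measurements suffice. After padding, we may assume that exactly this many are taken. Starting from $X$, apply the observation above to each of the first $2s-2$ measurements in turn. The first outcome chosen in this way is positive. We obtain a piece $Y$ with $\dim Y\ge1$ on which all these outcomes are constant.

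Let $F\supseteq Y$ be the set of all classes with these outcomes. The last measurement is the same for all of them, and it must be injective on $F$. A continuous real function is never injective on a circle, so it suffices to find a circle in $F$.

If the first $2s-2$ vectors span $\mathbb C^S$, the signals with these outcomes form a closed bounded set avoiding $0$. Then $Y$ is a compact manifold of positive dimension without boundary, so it contains a circle.

Otherwise, take $w\ne0$ orthogonal to these vectors, and take $[x]\in F$. The classes $[x+tw]$ with $|t|=1$ lie in $F$. They are distinct, because the first linear form has the same non-zero value on all the vectors $x+tw$. So they form a circle.

(ii) Suppose that $s-1$ further measurements suffice. The classes with the given magnitudes form a torus of dimension $s-1$, which is a compact piece. After $s-2$ measurements we retain a compact piece of positive dimension. It contains a circle, on which the last measurement cannot be injective. ∎

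### 3.3 Remarks

The choice $b=1$ gives the count $n+2s-2$ of [13, 18], while $b=n-1$ attains both the bound $2n$ in Theorem 2(i) for $s=n$ and the bound in Theorem 2(ii).

The choice $b=\lceil1/\epsilon\rceil$ uses at most $(2+\epsilon)n$ measurements and has entrywise error $O(\epsilon^{-5}\eta)$. For fixed $\epsilon$, this error is optimal up to a constant, since $0$ and $(\eta,0,\dots,0)$ can produce identical outcomes.

For signals without zero entries, the ensemble of [13] is fixed in advance, whereas our second stage depends on the magnitudes. Some adaptivity is unavoidable: for large $n$, no single stage of $2n$ measurements determines every signal [10].

## 4 Sparse Phase Retrieval and Integer Relations

We now assume that $x$ has at most $s$ non-zero entries, where $2\le s\le n$ is known, and that there is no noise. We show that the bound in Theorem 2(i) can be attained efficiently without knowing the support.

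### 4.1 Integer Relations

An *integer relation* for $w\in\mathbb R^d$ is a vector $c\in\mathbb Z^d$ with $c\cdot w=0$. We use the following polynomial-time algorithms.

- **(A)** Given $\alpha\in\mathbb Q^d$ and rational $0<\varepsilon<1$, one can find $v\in\mathbb Z^d$ and an integer $1\le q\le2^{d(d+1)/4}\varepsilon^{-d}$ with $\|q\alpha-v\|_\infty\le\varepsilon$ [12, Proposition 1.39].
- **(B)** Given an integer matrix, one can find a basis $p_1,\dots,p_k$ of its integer kernel such that $\|p_j\|_2\le2^{(l-1)/2}\|p_l^*\|_2$ for $j\le l$. Here the $p_l^*$ are the Gram–Schmidt vectors. This combines [14, Section 5.3] with [12, Propositions 1.6 and 1.26].

The next lemma is an application of the decomposition of Frank and Tardos [6]; see also [9] for finding relations. We include a proof because our inputs are arbitrary real numbers.

**Lemma 5.** *Given $0\ne w\in\mathbb R^d$ and an integer $N\ge2$, the following can be done in a number of operations polynomial in $d$ and $\log N$.*

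*(i) Find $\delta>0$ such that every $c\in\mathbb Z^d$ with $\|c\|_1\le N$ satisfies either $c\cdot w=0$ or $|c\cdot w|\ge\delta$.*

*(ii) If $w$ has a relation with non-zero first entry and $\ell_1$-norm at most $N$, find a relation with non-zero first entry and $\ell_1$-norm at most $2^dN$.*

*Proof.* Start with $w_1=w$. While $w_t\ne0$, put $\alpha=w_t/\|w_t\|_\infty$ and $\varepsilon=1/(4N)$. By bisection, approximate each entry of $\alpha$ by a rational number to within $\varepsilon^{d+1}2^{-d(d+1)/4}$. Applying (A) to this approximation gives $q\ge1$ and $v_t\in\mathbb Z^d$, of polynomial bit length, with $\|q\alpha-v_t\|_\infty\le1/(2N)$. Set
$$\lambda_t=\|w_t\|_\infty/q,\qquad w_{t+1}=w_t-\lambda_tv_t,$$
so that $\|w_{t+1}\|_\infty\le\lambda_t/(2N)$. The vector $w_{t+1}$ vanishes wherever $\alpha$ equals $0$ or $\pm1$. The support therefore shrinks, and the process ends after at most $d$ steps with $w=\sum_t\lambda_tv_t$.

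(i) Let $\|c\|_1\le N$. If $c\cdot v_t=0$ for all $t$, then $c\cdot w=0$. Otherwise, for the first $t$ with $c\cdot v_t\ne0$,
$$|c\cdot w|=|\lambda_t\,c\cdot v_t+c\cdot w_{t+1}|\ge\lambda_t/2.$$
So we may take $\delta=\min_t\lambda_t/2$.

(ii) The integer vectors orthogonal to all the $v_t$ form a lattice of relations. By the proof of (i), it contains the promised relation $c$. Compute a basis of this lattice by (B), and let $p_l$ be the last basis vector that occurs in the expansion of $c$. Then $\|p_l^*\|_2\le\|c\|_2\le N$, so
$$\|p_j\|_1\le\sqrt d\,2^{(d-1)/2}N\le2^dN\qquad(j\le l).$$
One of $p_1,\dots,p_l$ has non-zero first entry. Return the first basis vector with this property. ∎

### 4.2 Sparse Phase Retrieval with 2s Measurements

Let $V$ be the $s\times n$ Vandermonde matrix with $V_{kj}=j^{k-1}$, and put $y=Vx$. Any $s$ columns of $V$ are independent. Every minor of $V$ has modulus at most $s!\,n^{s(s-1)}\le H$, where $H=n^{s^2}$. Define
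$$B=3\bigl((2n+1)sH\bigr)^2,\qquad d=1+(8n+1)(2s-1)^2,\qquad N=2^{d+1}B^2.$$
For real $T$, consider the linear form in $x$
$$f(T)=y_a+\sum_{j=1}^n\bigl(T^{2n+j}-iT^{3n+j}\bigr)x_j,$$
where the index $a$ is chosen below. As in [4, 16], a last measurement will separate finitely many candidates. We design it so that the correct candidate can be read from an integer relation, without a search.

> **Algorithm 2: Three-Stage Sparse Phase Retrieval**
>
> **Stage 1.** Measure $|y_1|,\dots,|y_s|$. If all vanish, return $0$. Otherwise choose $a$ with $\rho=|y_a|>0$, and fix the global phase by $y_a=\rho$.
>
> **Stage 2.** Measure $|y_k-y_a|$ for $k\ne a$. Compute
> $$\Re y_k=\frac{|y_k|^2+\rho^2-|y_k-y_a|^2}{2\rho},\qquad|\Im y_k|=\sqrt{|y_k|^2-(\Re y_k)^2}.$$
> Let $\xi\in\mathbb R^{2s-1}$ list $\rho$ and these numbers. Let $\mu=\xi\otimes\xi$ list their pairwise products.
>
> **Stage 3.** Apply Lemma 5(i) to $\mu$ and $N$ to obtain $\delta$. Put $\tau=\min\{1,\delta/(2N\|\mu\|_\infty)\}$, and measure $u=|f(\tau)|^2$.
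>
> **Reconstruction.** Apply Lemma 5(ii), with bound $B$, to $w=(u,\mu,\tau\mu,\dots,\tau^{8n}\mu)\in\mathbb R^d$. Write the resulting relation as $(-D',c'_0,\dots,c'_{8n})$, and return
> $$\hat x_j=\frac{c'_{2n+j}\cdot\mu+i\,c'_{3n+j}\cdot\mu}{2\rho D'}.$$

**Theorem 3 (Sparse Recovery).**

*(i) Algorithm 2 recovers every signal with at most $s$ non-zero entries from at most $2s$ measurements, in a number of operations polynomial in $n$.*

*(ii) If $a=1$ and $\tau=1/(2N)$ are fixed in advance, the $2s$ measurements form a single stage. For every set $S$ of $s$ indices, the same reconstruction then recovers almost every $x\in\mathbb C^S$.*

*Proof.* The count is $s+(s-1)+1$. The running time follows from Lemma 5, since $d$, $\log B$ and $\log N$ are polynomial in $n$. If $y=0$, then $x=0$, so assume $y_a=\rho>0$.

For real $T$, write $|f(T)|^2=\sum_{m=0}^{8n}Z_mT^m$. The product of two non-constant terms of $f$ has degree at least $4n+2$. Hence
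$$Z_{2n+j}=2\rho\,\Re x_j,\qquad Z_{3n+j}=2\rho\,\Im x_j\qquad(1\le j\le n). \tag{7}$$

Let $S$ be a set of $s$ indices containing the support. Let $V_S$ be the corresponding submatrix, and put $D=|\det V_S|$, so that $1\le D\le H$. By Cramer's rule, the real and imaginary parts of each $Dx_j$ are integer combinations of the entries of $\xi$, with coefficient $\ell_1$-norm at most $sH$. The unknown signs of $\Im y_k$ are absorbed into the coefficients. The same statement holds for $D\rho$.

Thus $\Re(Df)$ and $\Im(Df)$ are integer polynomials in $T$ and $\xi$, linear in $\xi$, each with coefficient $\ell_1$-norm at most $(2n+1)sH$. Squaring and adding, we obtain integer vectors $c_m$ with
$$D^2Z_m=c_m\cdot\mu,\qquad D^2+\sum_m\|c_m\|_1\le B.$$
So $(-D^2,c_0,\dots,c_{8n})$ is a relation for $w$. Lemma 5(ii) therefore returns a relation with $D'\ne0$ and $\ell_1$-norm at most $2^dB$.

Put $k_m=D'c_m-D^2c'_m$. Eliminating $u$ from the two relations gives
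$$\sum_m(k_m\cdot\mu)\,\tau^m=0,\qquad\sum_m\|k_m\|_1\le N. \tag{8}$$
It suffices to prove that $k_m\cdot\mu=0$ for all $m$. Indeed, this gives $c'_m\cdot\mu/D'=Z_m$, and then $\hat x=x$ by (7).

(i) Suppose that $m$ is the least index with $k_m\cdot\mu\ne0$. By (8) and the choices of $\delta$ and $\tau$,
$$\delta\le|k_m\cdot\mu|\le\tau N\|\mu\|_\infty\le\delta/2,$$
which is a contradiction.

(ii) Since $V_S$ is invertible, $y_1\ne0$ for almost every $x\in\mathbb C^S$. Where $y_1\neq0$, the phase of $y_1$, its modulus, and the numbers $y_k/\operatorname{sgn}y_1$ for $k\ge2$ form smooth coordinates. The vector $\xi$ is obtained from them by dropping the phase and some signs. Hence, for almost every $x$, the vector $\xi$ is not a zero of any of the countably many non-zero quadratic forms with rational coefficients.

Fix such an $x$, and regard each $k_m\cdot\mu$ as a quadratic form $Q_m$ in $\xi$. Since $\tau$ is rational, (8) forces $\sum_m\tau^mQ_m$ to vanish identically. For any one monomial, its integer coefficients $\kappa_m$ in the forms $Q_m$ thus satisfy $\sum_m\kappa_m\tau^m=0$ and $\sum_m|\kappa_m|\le N$. A first non-zero $\kappa_m$ would obey $1\le|\kappa_m|\le\tau N=1/2$. So every $Q_m$ is zero. ∎

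The count in (i) is optimal by Theorem 2(i), and the count in (ii) is optimal by Xu's theorem [20, Theorem 1.2] applied to $\mathbb C^S$. For $s=n$, part (ii) replaces the fixed ensemble of $3n-2$ vectors in [13] by one of $2n$ vectors, at the cost of polynomial instead of linear time. Algorithm 2 relies on exact data, and we make no stability claim for it.

## 5 Conclusion

Localizing virtual sensors along a binary tree reduces the cost of two-stage phase retrieval from $3n-2$ measurements to the optimal $2n$. The guarantee covers every signal, and the reconstruction is explicit and stable. With a known sparsity bound $s\ge2$, the optimal count is $2s$, and it can be attained in polynomial time. Two questions remain: what is the smallest possible noise amplification with $2n$ measurements, and how far below $n+s$ can an efficient procedure go when $s$ is unknown and the first stage is unrestricted?

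## References

1. A. Andoni, D. Hsu, K. Shi, X. Sun. Correspondence retrieval. *Proc. COLT*, 2017.
2. R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20 (2006), 345–356.
3. A. Conca, D. Edidin, M. Hering, C. Vinzant. An algebraic characterization of injectivity in phase retrieval. *Appl. Comput. Harmon. Anal.* 38 (2015), 346–356.
4. J. Finkelstein. Pure-state informationally complete and "really" complete measurements. *Phys. Rev. A* 70 (2004), 052107.
5. S. T. Flammia, A. Silberfarb, C. M. Caves. Minimal informationally complete measurements for pure states. *Found. Phys.* 35 (2005), 1985–2006.
6. A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7 (1987), 49–65.
7. D. Gamarnik, E. C. Kızıldağ, I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890.
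8. M. Gromov. Metric inequalities with scalar curvature. *Geom. Funct. Anal.* 28 (2018), 645–726.
9. J. Håstad, B. Just, J. C. Lagarias, C. P. Schnorr. Polynomial time algorithms for finding integer relations among real numbers. *SIAM J. Comput.* 18 (1989), 859–881.
10. T. Heinosaari, L. Mazzarella, M. M. Wolf. Quantum tomography under prior information. *Comm. Math. Phys.* 318 (2013), 355–374.
11. K. Huang, Y. C. Eldar, N. D. Sidiropoulos. Phase retrieval from 1D Fourier measurements: convexity, uniqueness, and algorithms. *IEEE Trans. Signal Process.* 64 (2016), 6105–6117.
12. A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261 (1982), 515–534.
13. S. X.-Y. Ni, M.-C. Yue, K.-F. Cheung, A. M.-C. So. Phase retrieval via sensor network localization. arXiv:1803.07818.
14. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
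15. M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. arXiv:2106.10744.
16. L.-L. Sun, Y. Mao, F.-L. Xiong, S. Yu, Z.-B. Chen. Minimal determination of a pure state through adaptive tomography. arXiv:1802.00140.
17. H. Wang et al. Quantum state and process tomography via adaptive measurements. arXiv:1604.06277.
18. Yu Wang, Y. Shang. Pure state 'really' informationally complete with rank-1 POVM. arXiv:1711.07585.
19. Yang Wang, Z. Xu. Phase retrieval for sparse signals. arXiv:1310.0873.
20. Z. Xu. The minimum number of measurements for almost-everywhere complex phase retrieval. arXiv:2608.15003.
21. L. Zambrano, L. Pereira, A. Delgado. Minimal orthonormal bases for pure quantum state estimation. arXiv:2305.08774.
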